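\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\los}{\operatorname{loss}}
\newcommand{\slos}{\operatorname{sl}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Robust Robust Optimization: Sharp Bounds on the Scaled Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gancarova and Todd computed the ratio of the expected loss to the expected range when a perturbed linear objective is optimized over an arbitrary compact set. We give sharp bounds on the mean and the tail of the ratio itself. We also show that upper bounds of the same order hold when independent coefficients are resampled, with no symmetry or moment assumptions.
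\end{abstract}

\section{Introduction}

A decision maker maximizes a nominal objective $v^Tx$ over a compact set $C\subset\R^n$, while her true objective is $w^Tx$. Our subject is her \emph{scaled loss} $\slos(v,w)$: the true objective value that she gives up, as a fraction of the range of $w^Tx$ over $C$. The size of the error is measured by an angle $\alpha\in(0,\pi/2)$, and throughout we write
\[
m:=(1-\cos\alpha)/2 .
\]

Two model cases show what can happen. Let $w$ and $v$ be randomly oriented unit vectors at angle $\alpha$. If $C$ is a ball, the scaled loss is always $m\approx\alpha^2/4$. If $C$ is a segment, it is $1$ with probability $\alpha/\pi$ and $0$ otherwise. The main theorem of Gancarova and Todd \cite{GT} states that
\begin{equation}\label{eq:GT}
E\los(v,w)\,/\,E\ran(w)=m
\end{equation}
for every $C$, under this distribution and under a Gaussian one. It therefore does not distinguish the two cases. Those authors note that the expectation of the ratio would be more meaningful, but they study it only experimentally. They also note that their symmetry assumptions exclude objectives with positive coefficients.

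We address both points. For a class of distributions containing both of theirs, and every compact $C$ on which $w^Tx$ is almost surely nonconstant, we prove
\[
\Big(\frac{1-\cos\alpha}{\alpha}\Big)^2\le E\slos(v,w)\le\frac{\alpha}{\pi},
\qquad
P\big(\slos(v,w)\ge\lambda m\big)\le\frac1{\sqrt\lambda}.
\]
The upper bound on the mean is attained, and the lower bound is attained up to $O(\alpha^6)$. We also find the exact worst-case tail in the limit $\alpha\to0$. Thus the scaled loss is of order $\alpha^2$ with high probability for every feasible region, although its mean can be of order $\alpha$. For Gaussian objectives the mean is $m(1+O(1/d))$ when the effective dimension $d$ of $C$ is large. Finally, both upper bounds survive, up to an absolute constant, when $w$ is \emph{any} sum of independent random vectors and $v$ is obtained by resampling each term with probability $1-\cos\alpha$.

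The closest earlier work is \cite{GT}. Since then, Ziliaskopoulos, Vinel, and Smith \cite{ZVS} have found the quadratic asymptotics of the expected unscaled loss for a fixed polytope. Chatterjee and Ray \cite{CR} study how optimal solutions move under small perturbations, and Ota \cite{Ota} bounds the size of the set of near-maximizers of a Gaussian process. We know of no earlier sharp bounds on the scaled loss that are uniform in $C$. The case of a segment is classical: the value $\alpha/\pi$ is Sheppard's formula, and the resampling bound is the theorem of Peres \cite{Peres} on the noise sensitivity of halfspaces. Up to its constant, our last theorem extends that of Peres from segments to all compact sets.

Section 2 fixes the notation and treats the problem in the plane. Section 3 introduces two probabilistic models and proves the results for general $n$. Section 4 discusses their sharpness and gives three applications.

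\section{Definitions and Planar Results}

Let $C\subset\R^n$ be compact and nonempty. For each $v$ fix a maximizer $x_v$ of $v^Tx$ over $C$, by any Borel measurable rule.

\begin{definition}
For $v,w\in\R^n$, let $\max(w):=\max\{w^Tx:x\in C\}$ and
\begin{gather*}
\ran(w):=\max(w)+\max(-w),\qquad \los(v,w):=\max(w)-w^Tx_v,\\
\slos(v,w):=\los(v,w)/\ran(w),
\end{gather*}
with $\slos(v,w):=0$ if $\ran(w)=0$.
\end{definition}

The scaled loss lies in $[0,1]$. The range is the support function of $C-C$, so it is a seminorm. In \cite{GT} ties are broken in the way that is worst for $w$. The two conventions give the same loss almost surely in this section, in the Rotation Model below, and whenever $v$ has a density.

For the rest of this section the feasible region is a compact set $K\subset\R^2$ with at least two points. Put $e(\theta):=(\cos\theta;\sin\theta)$. The true objective is $e(\theta)$ and the nominal one is $e(\theta+\eta\alpha)$, where $\theta$ is uniform on $[0,2\pi)$ and $\eta$ is an independent uniform sign. We write $E_0$ and $P_0$ for this distribution, $L=L_\eta(\theta)$ for the loss, $R=R(\theta)$ for the range, and $\av{f}$ for the mean of a periodic function $f$.

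Let $h(\theta):=\max(e(\theta))$. It is standard that $S:=h+h''$, taken in the sense of distributions, is a nonnegative measure, and that for all but countably many $\phi$ the unique maximizer for $e(\phi)$ is $h(\phi)e(\phi)+h'(\phi)e'(\phi)$; see \cite{Sch}. Hence, outside a countable set of $\theta$, integration by parts gives
\begin{equation}\label{eq:L}
L_\eta(\theta)=h(\theta)-h(\theta+\eta\alpha)\cos\alpha+\eta h'(\theta+\eta\alpha)\sin\alpha
=\int_0^\alpha\sin s\;S(\theta+\eta\,ds).
\end{equation}
Since $R(\theta)=h(\theta)+h(\theta+\pi)$, the measure $\mu:=R+R''$ is nonnegative and $\pi$-periodic. Let $\mu_0>0$ be its mass per period, and let $\bar L_\eta(\theta)$ be the average of $L_\eta(\theta)$ and $L_\eta(\theta+\pi)$. Then (\ref{eq:L}), and the same integration by parts over a period, give
\begin{equation}\label{eq:rep}
\bar L_\eta(\theta)=\frac12\int_0^\alpha\sin s\;\mu(\theta+\eta\,ds),\qquad
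R(\theta)=\frac12\int_{[0,\pi)}|\sin(\phi-\theta)|\,\mu(d\phi).
\end{equation}
Averaging over $\theta$ recovers (\ref{eq:GT}) in the form $E_0L=mE_0R$. We will also use a local average of the range. By (\ref{eq:rep}),
\begin{equation}\label{eq:G}
G_\eta(\theta):=\int_0^\alpha\frac{\sin s}{2m}\,R(\theta+\eta s)\,ds
\quad\mbox{satisfies}\quad G_\eta>0,\quad G_\eta+G_\eta''=\bar L_\eta/m .
\end{equation}

The lower bound on the mean rests on the next lemma. Its proof replaces a kernel by a majorant with a definite quadratic form, in the spirit of the linear programming bounds for energy (see \cite{CK}).

\begin{lemma}\label{lem:prod}
We have $E_0[LR]\le(\alpha^2/4)(E_0R)^2$.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator of $[-\alpha,\alpha]$ and $\psi(s):=|\sin s|\chi(s)$. With convolutions taken on the real line, (\ref{eq:rep}) gives $E_0[LR]=\av{(\psi*\mu)R}/4$. Define an even function $W$ by
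\[
4W(t):=\begin{cases}
2(\alpha-t)(1-\cos t)+t-\sin t,&0\le t\le\alpha,\\
(2\alpha-t)-\sin(2\alpha-t),&\alpha\le t\le2\alpha,\\
0,&t\ge2\alpha.
\end{cases}
\]
Then $W\ge0$. Also $W$ is continuously differentiable: $W'$ vanishes at $0$ and $2\alpha$, and at $\alpha$ both formulas give $4W=\alpha-\sin\alpha$ and $4W'=\cos\alpha-1$. Differentiating twice,
\[
4(W+W'')(t)=(2\alpha-|t|)_+-4\psi(t)=(\chi*\chi)(t)-4\psi(t).
\]
Since $R+R''=\mu$, integration by parts yields
\[
\av{((W+W'')*\mu)\,R}=\frac1\pi\int_{[0,\pi)}(W*\mu)\,d\mu\ge0 .
\]
Put $H:=\chi*R$, so that $H+H''=\chi*\mu$. As $\chi$ is even, we obtain
\[
16\,E_0[LR]\le\av{(\chi*\chi*\mu)R}=\av{(H+H'')H}=\av{H^2}-\av{H'^2}\le\av{H}^2,
\]
where the last step is Wirtinger's inequality. Finally, $\av H=2\alpha E_0R$.
\end{proof}

\begin{theorem}\label{thm:mean}
For every $K$,
\[
\Big(\frac{1-\cos\alpha}{\alpha}\Big)^2\le E_0\slos\le\frac\alpha\pi ,
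\]
with equality on the right if and only if $K$ lies on a line. As $\alpha\to0$, both the left-hand side and $\inf_K E_0\slos$ are $\alpha^2/4-\alpha^4/24+O(\alpha^6)$.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
m^2(E_0R)^2=(E_0L)^2\le E_0[L/R]\,E_0[LR],
\]
and Lemma \ref{lem:prod} gives the lower bound.

For the upper bound, split a period into $I:=[\theta-\alpha,\theta+\alpha]$ and $J:=(\theta+\alpha,\theta+\pi-\alpha)$. Let $N_I$ and $N_J$ be the integrals of $|\sin(\phi-\theta)|\,\mu(d\phi)$ over these sets. Then $N_I\le\mu(I)\sin\alpha$ and $N_J\ge\mu(J)\sin\alpha$. So for almost every $\theta$,
\[
\frac{\bar L_{+1}(\theta)+\bar L_{-1}(\theta)}{2R(\theta)}
=\frac{N_I}{2(N_I+N_J)}\le\frac{\mu(I)}{2\mu_0}.
\]
The left-hand side has mean $E_0\slos$ and the right-hand side has mean $\alpha/\pi$. If $K$ lies on a line, then $\mu$ consists of one atom per period, and equality holds. Otherwise the support of $\mu$ has two distinct points modulo $\pi$. For a nonempty open set of $\theta$, one of them is interior to $I$ and the other lies in $J$, and there the inequality is strict.

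For the last claim let $\alpha\le\pi/4$, $j:=\lfloor\pi/(2\alpha)\rfloor$, and $\gamma:=\pi/(2j)$, so that $0\le\gamma-\alpha=O(\alpha^2)$. Take for $K$ a regular $2j$-gon with circumradius $1$. The angle $t$ between $e(\theta)$ and the nearest edge normal is uniform on $[0,\gamma]$, and $R=2\cos(\gamma-t)$. The loss is $2\sin\gamma\sin t$ if $t<\alpha$ and the perturbation is towards that normal. Otherwise it is almost surely zero. Thus
\[
E_0\slos=\frac{\sin\gamma}{2\gamma}\int_0^\alpha\frac{\sin t\;dt}{\cos(\gamma-t)}
=\frac{\alpha^2}4-\frac{\alpha^4}{24}+\frac{\alpha^2(\gamma-\alpha)^2}{12}+O(\alpha^6),
\]
which agrees with the lower bound up to $O(\alpha^6)$.
\end{proof}

Since $m=\alpha^2/4-\alpha^4/48+O(\alpha^6)$, the disc is not quite the most favorable region.

We turn to the tail. For $\lambda>1$ put $\beta:=\sqrt{\lambda-1}$, let $a=a(\lambda)$ be the unique root in $(0,\pi/2)$ of
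\[
\beta\tanh(\beta a)=\cot a,
\]
and set $p(\lambda):=2a(\lambda)/\pi$. This function is continuous. As $\lambda\to\infty$, $\sqrt\lambda\,p(\lambda)$ tends to $2y/\pi\approx0.76$, where $y>0$ solves $y\tanh y=1$.

\begin{theorem}\label{thm:tail}
Let $\lambda>1$. For every $K$ we have $P_0(\slos\ge\lambda m)\le\lambda^{-1/2}$. Moreover,
\[
\lim_{\alpha\to0}\ \sup_K\ P_0(\slos\ge\lambda m)=p(\lambda).
\]
\end{theorem}

\begin{proof}
Let $F$ be the event $\{\slos\ge\lambda m\}$ and $q:=P_0(F)$. For fixed $\phi$, the variable $|\sin(\phi-\theta)|$ has quantile function $\sin(\pi x/2)$. Therefore
\[
E_0\big[|\sin(\phi-\theta)|\one_F\big]\ge\frac2\pi\Big(1-\cos\frac{\pi q}2\Big)\ge\frac2\pi q^2
=q^2E_0|\sin(\phi-\theta)|.
\]
Integrating against $\mu$ gives $E_0[R\one_F]\ge q^2E_0R$. Hence $mE_0R=E_0L\ge\lambda mq^2E_0R$, which is the first claim.

For the second, define a $\pi$-periodic function $g=g_\lambda$ by
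\[
g(\theta):=\frac{\cosh\beta\theta}{\cosh\beta a}\ \mbox{ on }[-a,a],\qquad
g(\theta):=\frac{\sin\theta}{\sin a}\ \mbox{ on }[a,\pi-a].
\]
It is positive, and it is continuously differentiable by the choice of $a$. Writing $\one_c$ for the indicator of $[-c,c]+\pi\mathbb Z$, we have $g+g''=\lambda\one_ag\ge0$. So $g$ is the support function of a convex body, for which $R=2g$. For this body (\ref{eq:L}) shows that $\slos/m\to\lambda$ as $\alpha\to0$ whenever $\theta\in(-a,a)+\pi\mathbb Z$. Use the body associated with some $\lambda'>\lambda$, and then let $\lambda'\downarrow\lambda$. This shows that the lower limit is at least $p(\lambda)$.

For the upper limit, fix $\delta>0$, put $\lambda':=\lambda/(1+\delta)$, and suppose that $\lambda'>1$. From now on $g$ and $a$ are those associated with $\lambda'$. Every $\pi$-periodic Lipschitz function $f$ satisfies
\begin{equation}\label{eq:ground}
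\av{f'^2}+\lambda'\av{\one_af^2}-\av{f^2}=\av{f'^2}+\av{f^2g''/g}=\av{(f'-fg'/g)^2}\ge0 .
\end{equation}
Fix any $K$ and $\eta$, and write $G=G_\eta$. If $D$ is the diameter of $K$, then $R$ is $D$-Lipschitz and $R(\theta)\ge D|\cos(\theta-\theta_0)|$ for some $\theta_0$. In particular $G\le R+\alpha D$, so the set $T:=\{G\le(1+\delta)R\}$ has probability at least $1-\alpha/\delta$. Put
\[
b(\theta):=\one_T(\theta)\,\big(\one_F(\theta)+\one_F(\theta+\pi)\big)/2\in[0,1].
\]
By (\ref{eq:G}), $G+G''\ge\lambda bR\ge\lambda'bG$. Multiplying by $G$ and averaging,
\[
\av{G'^2}+\lambda'\av{bG^2}-\av{G^2}\le0 .
\]
Let $f$ be the even $\pi$-periodic rearrangement of $G$ that is nondecreasing on $[0,\pi/2]$, and let $c:=\pi\av b/2$. Then $\av{f^2}=\av{G^2}$, and $\av{f'^2}\le\av{G'^2}$ by the P\'olya--Szeg\H{o} inequality on the circle. Also $\av{\one_cf^2}\le\av{bG^2}$, because $\one_c$ puts the same total weight as $b$ on the smallest values. Hence
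\[
\av{f'^2}+\lambda'\av{\one_cf^2}-\av{f^2}\le0 .
\]
Since $f>0$, comparison with (\ref{eq:ground}) gives $c\le a$, that is, $\av b\le p(\lambda')$. This holds for both signs $\eta$, so $P_0(F)\le p(\lambda')+\alpha/\delta$ for every $K$. Let $\alpha\to0$ and then $\delta\to0$.
\end{proof}

\section{Probabilistic Analysis}

We now return to $C\subset\R^n$ and consider two ways of generating the objectives.

\begin{definition}
The pair $(w,v)$ follows the \emph{Rotation Model} if $v=w\cos\alpha+u\sin\alpha$, where the random $n\times2$ matrix $A:=[w,u]$ has the same distribution as $AQ$ for every orthogonal $2\times2$ matrix $Q$.
\end{definition}

This covers Probability Distribution 1 of \cite{GT}, in which $w$ and $u$ are independent standard Gaussian vectors. It covers their Probability Distribution 2, in which $(w,u)$ is a uniformly distributed orthonormal pair. It also allows independent $N(0,\Sigma)$ vectors, for any covariance matrix $\Sigma$. The next proposition uses the rotation device of Maurey and Pisier \cite{Pis}.

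\begin{proposition}\label{pr:red}
In the Rotation Model, $\slos(v,w)$ is distributed as the planar scaled loss for the random set $K:=A^TC$, with $(\theta,\eta)$ independent of $A$.
\end{proposition}

\begin{proof}
Take $Q:=[e(\theta),\eta e'(\theta)]$. Since $AQ\sim A$, we have
\[
(w,v)\sim\big(Ae(\theta),\,Ae(\theta+\eta\alpha)\big).
\]
As $(Ae(\phi))^Tx=e(\phi)^T(A^Tx)$, the loss and the range of this pair over $C$ are almost surely those of $e(\theta)$ and $e(\theta+\eta\alpha)$ over $K$.
\end{proof}

\begin{theorem}\label{thm:rot}
In the Rotation Model, suppose that $\ran(w)>0$ almost surely. Then, for all $\lambda>1$,
\[
\Big(\frac{1-\cos\alpha}{\alpha}\Big)^2\le E\slos(v,w)\le\frac\alpha\pi,
\qquad P\big(\slos(v,w)\ge\lambda m\big)\le\frac1{\sqrt\lambda}.
\]
Under Probability Distribution 1 or 2, the mean equals $\alpha/\pi$ exactly when $C$ lies on a line. Over all instances of the model, the infimum of the mean is within $O(\alpha^6)$ of the lower bound, and the supremum of the tail probability tends to $p(\lambda)$ as $\alpha\to0$.
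\end{theorem}

\begin{proof}
Almost surely $A^TC$ has at least two points. Condition on $A$ in Proposition \ref{pr:red} and apply Theorems \ref{thm:mean} and \ref{thm:tail}. Under Distribution 1 or 2, $A^T$ is almost surely injective on any fixed two-dimensional subspace, so $A^TC$ lies on a line only if $C$ does. The last sentence follows because the planar model is Distribution 2 with $n=2$.
\end{proof}

For Gaussian objectives, the mean is close to $m$ as soon as $C$ is far from being low-dimensional. For $C$ with at least two points, let $D$ be its diameter, let $M:=E\ran(w)$ for a standard Gaussian $w$, and call $d:=M^2/D^2$ the \emph{effective dimension} of $C$. It is $2/\pi$ for a segment, $2n/\pi$ for a cube, and between $n-1$ and $n$ for a ball. For a scalar random variable, $\|\cdot\|_r$ denotes the $L^r$ norm.

We use a theorem of Lata{\l}a and Oleszkiewicz \cite[Theorem 2]{LO}. If a symmetric convex set $V$ has inradius $r$ and standard Gaussian measure at most $1/2$, then $sV$ has measure at most $\frac12(2s)^{r^2/4}$ for $0\le s\le1$.

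\begin{lemma}\label{lem:neg}
If $d\ge36$ and $w$ is standard Gaussian, then $\|1/\ran(w)\|_4\le2.86/M$.
\end{lemma}

\begin{proof}
The range is $D$-Lipschitz, so its variance is at most $D^2$ by the Gaussian Poincar\'e inequality. Its median $M_0$ therefore satisfies $M_0\ge M-D\ge5M/6\ge5D$. The set $\{\ran\le M_0\}$ has measure $1/2$ and inradius at least $5$. Hence $X:=M_0/(2\ran(w))$ satisfies $P(X\ge x)\le x^{-6}/2$ for $x\ge1$. It follows that $EX^4\le2$, and $\|1/\ran(w)\|_4\le2^{5/4}/M_0\le2.86/M$.
\end{proof}

\begin{theorem}\label{thm:dim}
Under Probability Distribution 1, if $d\ge36$, then for every $\alpha$,
\[
\Big|\frac{E\slos(v,w)}{m}-1\Big|\le\frac{32}{d}
\qquad\mbox{and}\qquad
E\,|\slos(v,w)-m|\le\frac{10\,\alpha}{\sqrt d}.
\]
\end{theorem}

\begin{proof}
Let $R(\theta):=\ran(Ae(\theta))$. Since $C$ does not lie on a line, almost surely $R$ is positive everywhere. By (\ref{eq:G}),
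\[
\av{\bar L_\eta/R}/m=\av{G_\eta/R}+\av{G_\eta'R'/R^2}.
\]
Let $s$ be an independent variable with density $\sin s/(2m)$ on $[0,\alpha]$, and put $\phi:=\theta+\eta s$. Given $A$, the pair $(\theta,\phi)$ is exchangeable. So Proposition \ref{pr:red} gives
\[
\frac{E\slos(v,w)}m-1
=E\left[\frac{(R(\phi)-R(\theta))^2}{2R(\phi)R(\theta)}+\frac{R'(\phi)R'(\theta)}{R(\theta)^2}\right].
\]
Now fix the angles. Almost surely $R'(\theta)=y^TAe'(\theta)$, where $y$ is the gradient of the range at $Ae(\theta)$. We have $\|y\|\le D$, and $Ae'(\theta)$ is a standard Gaussian vector independent of $y$. Thus $\|R'(\theta)\|_4\le3^{1/4}D$, and by integration $\|R(\phi)-R(\theta)\|_4\le3^{1/4}\alpha D$. By H\"older's inequality and Lemma \ref{lem:neg}, the displayed quantity is at most $\sqrt3(1+\alpha^2/2)(2.86)^2/d\le32/d$ in absolute value.

For the second claim, translate $C$ so that it contains $0$; then $\max(\cdot)$ is $D$-Lipschitz. As in \cite{GT}, write $w=v\cos\alpha+z\sin\alpha$, with $z$ standard Gaussian and independent of $v$. Then
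\begin{align*}
\los(v,w)-m\ran(w)={}&[\max(w)-\max(v)]\\
&+m\,[2\max(v)-\ran(w)]-z^Tx_v\sin\alpha .
\end{align*}
The first term has $L^2$ norm at most $\alpha D$, by integrating along the rotation as above. The second has mean zero, so its norm is at most $3mD$ by the Poincar\'e inequality. The third has norm at most $\alpha D$. The total is at most $3.2\,\alpha D$, and we conclude by Cauchy--Schwarz and Lemma \ref{lem:neg}.
\end{proof}

Our second model has no rotational symmetry.

\begin{definition}
The pair $(w,v)$ follows the \emph{Resampling Model} if $w=Z_1+\dots+Z_N$ for independent random vectors $Z_j\in\R^n$, and $v$ is obtained by replacing each $Z_j$, independently with probability $1-\cos\alpha$, by an independent copy of itself.
\end{definition}

The distributions of the $Z_j$ are arbitrary. In Section 4 of \cite{GT}, identity (\ref{eq:GT}) is extended to the special case in which $Z_j$ is the $j$th coordinate vector times a variable with a symmetric density.

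We first treat sums with random signs. Fix $b,y_1,\dots,y_k\in\R^n$ and let $\xi_1,\dots,\xi_k$ be independent uniform signs. Put
\[
X:=b+\sum_{i}\xi_iy_i,\qquad X^i:=X-2\xi_iy_i .
\]
Each pair $(X,X^i)$ is exchangeable. We use three classical facts.
\begin{itemize}
\item[(K)] \emph{Kleitman's theorem} (\cite{Kle}; see \cite[\S4]{Bol}). If $j\ge1$ vectors in a normed space have norm greater than $\tau$, then at most $\binom{j}{\lfloor j/2\rfloor}\le2^j/\sqrt j$ of their signed sums lie in any closed ball of radius $\tau$. By passing to a quotient, this also holds for seminorms.
\item[(B)] \emph{The Berry--Esseen theorem} (see \cite{She} for the constant). If $|a_i|\le\tau$ and $\sum a_i^2=\sigma^2>0$, then the distribution function of $\sum a_i\xi_i$ is uniformly within $\tau/\sigma$ of that of $N(0,\sigma^2)$.
\item[(P)] \emph{The Poincar\'e inequality on the cube.} If $f^i$ denotes $f$ with $\xi_i$ reversed, then $\operatorname{Var}f\le\frac12\sum_iE(f-f^i)_+^2$.
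\end{itemize}
As is usual for threshold functions (see, e.g., \cite{DRST}), we treat large and small terms separately. The next lemma does this at a single scale $\tau$.

\begin{lemma}\label{lem:scale}
Suppose that $\tau>0$ and $P(\ran(X)\le\tau)\ge q>0$. Let $I:=\{i:\ran(y_i)\le\tau\}$. Then at most $q^{-2}$ indices lie outside $I$, and
\[
\sum_{i\in I}E\,\frac{\los(X^i,X)}{\ran(X)+\tau}\le\frac{651}{q}.
\]
\end{lemma}

\begin{proof}
The first claim follows from (K) after conditioning on the signs in $I$. For the second, let
\[
Y:=\sum_{i\in I}\xi_iy_i,\qquad B:=X-Y,\qquad
\sigma^2:=\max_{z\in C-C}\ \sum_{i\in I}(z^Ty_i)^2 .
\]
Write $R:=\ran(X)$ and $\varphi:=1/(R+\tau)$, and let $R^i$ and $\varphi^i$ be the same quantities for $X^i$. For $i\in I$ we have $|R-R^i|\le2\tau$, and so $\varphi^i\le3\varphi$.

We begin by showing that
\begin{equation}\label{eq:phi}
\sigma^2E\varphi^2\le16/q .
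\end{equation}
We may assume $\sigma>0$. Let $z$ attain the maximum defining $\sigma$. Then $R\ge|z^TB+z^TY|$, and $|z^Ty_i|\le\tau$ for $i\in I$. Applying (B) conditionally on $B$ gives $P(R\le s)\le2(s+\tau)/\sigma$ for all $s\ge0$. The choice $s=\tau$ shows that $\sigma\le4\tau/q$. We also get $P(\varphi\ge x)\le2/(\sigma x)$ for $0<x\le1/\tau$, whence
\[
E\varphi^2=\int_0^{1/\tau}2x\,P(\varphi\ge x)\,dx\le\frac4{\sigma\tau}.
\]
These two bounds prove (\ref{eq:phi}).

Next let $z_X:=x_X-x_{-X}\in C-C$, so that $X^Tz_X=R$. Since
\[
\los(X,X^i)+\los(-X,-X^i)=R^i-(X^i)^Tz_X
\]
and losses are nonnegative, we have
\begin{equation}\label{eq:flip}
0\le\los(X,X^i)\le R^i-R+2\xi_iy_i^Tz_X .
\end{equation}
In particular,
\begin{equation}\label{eq:grad}
\sum_{i\in I}(R-R^i)_+^2\le4\sigma^2 .
\end{equation}
Multiply (\ref{eq:flip}) by $\varphi$, sum over $I$, and use $Y^Tz_X\le\ran(Y)$:
\begin{equation}\label{eq:two}
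\sum_{i\in I}E[\los(X,X^i)\varphi]\le\sum_{i\in I}E[(R^i-R)\varphi]+2E[\ran(Y)\varphi].
\end{equation}
By exchangeability,
\[
E[(R^i-R)\varphi]=\tfrac12E[(R^i-R)(\varphi-\varphi^i)]=E[(R-R^i)_+^2\varphi\varphi^i].
\]
By (\ref{eq:grad}) and (\ref{eq:phi}), the first term on the right of (\ref{eq:two}) is therefore at most $12\sigma^2E\varphi^2\le192/q$.

For the second term, note that (\ref{eq:grad}) holds with any fixed vector in place of $B$, including $0$. So (P) gives $\operatorname{Var}(R\mid B)\le2\sigma^2$ and $\operatorname{Var}\ran(Y)\le2\sigma^2$. Also $E\ran(Y)\le E[R\mid B]$, because $2\ran(Y)\le\ran(B+Y)+\ran(B-Y)$ and $Y$ is symmetric and independent of $B$. Hence
\[
\ran(Y)\le R+\big(\ran(Y)-E\ran(Y)\big)+\big(E[R\mid B]-R\big).
\]
Multiplying by $2\varphi$ and using Cauchy--Schwarz and (\ref{eq:phi}), we find
\[
2E[\ran(Y)\varphi]\le2+4\sqrt2\,\sigma\|\varphi\|_2\le2+16\sqrt{2/q}\le25/q .
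\]
So the left-hand side of (\ref{eq:two}) is at most $217/q$. Finally,
\[
E[\los(X^i,X)\varphi]=E[\los(X,X^i)\varphi^i]\le3E[\los(X,X^i)\varphi].\qedhere
\]
\end{proof}

The range may vary over arbitrarily many orders of magnitude. We therefore combine the scales according to its quantiles.

\begin{lemma}\label{lem:cube}
For every $t>0$,
\[
\frac1k\sum_{i=1}^kP\big(\slos(X^i,X)\ge t\big)\le\frac{103}{\sqrt{kt}}.
\]
\end{lemma}

\begin{proof}
We may assume that $t\le1$, that $q_0:=\sqrt{2606/(kt)}<1$, and that $R:=\ran(X)$ is not identically zero. Let $r_0$ be the least positive value of $R$ and let $\rho$ be its quantile function. After enlarging the probability space, $R=\rho(U)$ with $U$ uniform on $(0,1)$.

For $0<q<1$ apply Lemma \ref{lem:scale} with $\tau:=\max\{\rho(q),r_0\}$. Suppose that $q<U\le2q$ and $\slos(X^i,X)\ge t$. Then $R$ is positive and at least $\rho(q)$, so $R\ge\tau$ and $\los(X^i,X)/(R+\tau)\ge t/2$. We use Markov's inequality for $i\in I$, and the bound $P(q<U\le2q)\le q$ for $i\notin I$. This gives
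\[
\sum_{i=1}^kP\big(\slos(X^i,X)\ge t,\ q<U\le2q\big)\le\frac{1302}{tq}+\frac1q\le\frac{1303}{tq}.
\]
Sum over those $q=q_0,2q_0,4q_0,\dots$ that are less than $1$, and add the event $U\le q_0$. The average in the statement is then at most $q_0+2606/(ktq_0)=2q_0\le103/\sqrt{kt}$.
\end{proof}

\begin{theorem}\label{thm:res}
In the Resampling Model, for every compact $C$ and every $\lambda>0$,
\[
P\big(\slos(v,w)\ge\lambda m\big)\le\frac{206}{\sqrt\lambda}
\qquad\mbox{and}\qquad E\slos(v,w)\le206\,\alpha .
\]
\end{theorem}

\begin{proof}
We use the random partition argument of Peres \cite{Peres}. Let $k:=\lfloor1/(2m)\rfloor\ge1$, so that $1/k\le4m$. Assign the indices $j$ independently to blocks $0,1,\dots,k$, choosing each of the blocks $1,\dots,k$ with probability $2m$. Replacing all the terms in one block, drawn uniformly from $1,\dots,k$, produces the Resampling Model.

Condition on the partition. Let $V_0$ be the sum of the $Z_j$ in block $0$, and for $i\ge1$ let $V_i^+$ and $V_i^-$ be independent copies of the sum over block $i$. Put
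\[
b:=V_0+\sum_{i\ge1}(V_i^++V_i^-)/2,\qquad y_i:=(V_i^+-V_i^-)/2 .
\]
The sign $\xi_i$ then selects which copy of block $i$ appears in $X$. So for a uniform index $i$, the pair $(X,X^i)$ is distributed as $(w,v)$. Conditioning also on $b$ and the $y_i$, Lemma \ref{lem:cube} gives $P(\slos(v,w)\ge t)\le206\sqrt{m/t}$. This is the first claim. Integrating over $0<t\le1$ gives $E\slos(v,w)\le412\sin(\alpha/2)\le206\,\alpha$.
\end{proof}

\section{Discussion and applications}

The orders in Theorem \ref{thm:res} cannot be improved. Take $C=[-1,1]\subset\R$ and standard Gaussian $Z_j$. Given that a fraction $f$ of the terms is replaced, $w$ and $v$ are jointly Gaussian with correlation $1-f$. As $N\to\infty$, the probability that the scaled loss is $1$ therefore tends to $\alpha/\pi$, which is at least $(2/\pi)\lambda^{-1/2}$ for $\lambda=1/m$. We have not tried to optimize the constant $206$. We also leave open the exact minimum of the mean in Theorem \ref{thm:rot} for a fixed $\alpha$.

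In their experiments on two linear programs, Gancarova and Todd found the expectation of the ratio to be close to the ratio of the expectations. Theorem \ref{thm:dim} proves this for every region of large effective dimension, uniformly in $\alpha$. Its relative error $O(1/d)$ is of the right order. For the ball in $\R^n$ with $n\ge3$, $\slos(v,w)/m$ tends to $\|u_\perp\|^2/\|w\|^2$ as $\alpha\to0$, where $u_\perp$ is the component of $u$ orthogonal to $w$. By Fatou's lemma,
\[
\liminf_{\alpha\to0}\frac{E\slos(v,w)}{m}\ge\frac{n-1}{n-2}\ge1+\frac1d .
\]

Our first application is to multi-criteria optimization, as proposed in \cite{GT}. Here $C$ is the set of attainable vectors of criteria and $w$ is a vector of weights. Weights are positive, so the symmetric distributions of \cite{GT} do not apply. Theorem \ref{thm:res} allows independent positive weights with arbitrary distributions. If each weight is misjudged, in the sense of being redrawn, with probability $\epsilon$, then with probability at least $1-\delta$ the scaled loss is $O(\epsilon/\delta^2)$. The constant depends neither on the criteria nor on their number.

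The second application, also from \cite{GT}, is to perturb the objective of a combinatorial problem deliberately, in order to benefit from smoothed complexity bounds such as those of \cite{RT}. Let $w$ and $u$ be independent standard Gaussian vectors, and solve the problem with objective $w+\sigma u$. This is the Rotation Model with $\tan\alpha=\sigma$, so $m\le\sigma^2/4$. By Theorem \ref{thm:rot}, with probability at least $1-\delta$ the solution falls short of the true optimum by at most a fraction $\sigma^2/(4\delta^2)$ of the range of that same instance.

The third is to objectives estimated from data. Suppose that $w$ is the mean of $N$ independent observations, and that one of them, chosen at random, is replaced by an independent copy. We argue as in the proof of Theorem \ref{thm:res}, with one observation in each block. Lemma \ref{lem:cube} then shows that, with probability at least $1-\delta$, the new optimal solution has scaled loss $O(1/(N\delta^2))$ for the old objective. This holds for every compact feasible region, however heavy the tails of the observations.

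\end{document}
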